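# The Number of Facets of Posi-modular Systems with Balanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** For a set function $f$ on an $n$-element set $V$, let $Q(f)=\{t\in\Re^V_+\mid t(X)+f(X)\ge 0,\ \emptyset\ne X\subsetneq V\}$. Nagamochi and Ibaraki proved that a laminar family of these inequalities, and hence fewer than $2n$ of them, suffices if $f$ is intersecting submodular and posi-modular. We determine what becomes of this bound for $f=f_N-k$, where $k$ is a constant and $f_N$ is the cut function of a $\beta$-balanced directed network. For every fixed $\beta\ge1$, the maximum number of facets is $\Theta(n^{\lceil\beta\rceil})$. In particular, the linear bound fails for every $\beta>1$. If $-k$ is replaced by an arbitrary intersecting posi-modular function $p$, there are at most $n^{O(\beta\log 2\beta)}$ facets. If $p$ is also intersecting submodular and $\beta$ is fixed, then a minimum weight support (without degree bounds) and the mean vector of the base polyhedron can be computed in polynomial time. Under the exponential time hypothesis, the exponent of the running time cannot be $o(\beta)$.

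## 1 Introduction

Throughout, $V$ is a set of $n\ge2$ elements, and $t(X)=\sum_{v\in X}t(v)$ for a vector $t$. Two sets *meet* if they share an element, and they *intersect* if, in addition, neither contains the other. A family without an intersecting pair is *laminar*. A function $f:2^V\to\Re$ is *intersecting submodular*, respectively *intersecting posi-modular*, if all intersecting pairs satisfy

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\tag{1}$$

respectively

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X).\tag{2}$$

We study the polyhedra

$$Q(f)=\{t\in\Re_+^V\mid t(X)+f(X)\ge0\text{ for }\emptyset\ne X\subsetneq V\},\qquad B(f)=\{t\in Q(f)\mid t(V)=-f(V)\}.$$

These are $-P_-(f)$ and $-B_-(f)$ in the notation of Nagamochi and Ibaraki [13]. A nonempty proper subset $X$ of $V$ is *deficient* if $f(X)<0$. Let $\varphi(f)$ be the number of facets of $Q(f)$ defined by deficient sets. Every other facet comes from a constraint $t(v)\ge0$. We consider three problems.

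**Problem 1 (description):** Bound $\varphi(f)$, and list a small system of inequalities for $Q(f)$.

**Problem 2 (support):** Given $w\in\Re_+^V$, minimize $w(\{v\mid t(v)>0\})$ over $t\in Q(f)$.

**Problem 3 (mean vector):** Assuming $B(f)\ne\emptyset$, compute the average, over all orderings of $V$, of the lexicographically largest vector of $B(f)$.

For functions satisfying (1) and (2), it is shown in [13] that $Q(f)$ has a laminar description. From it the authors solve Problem 3, as well as Problem 2 for unit weights, where they also allow degree bounds $t\le d$. They conclude by asking for wider classes to which such algorithms apply.

Directed networks give a natural test of this question. Let $N=(V,c)$ have arc weights $c:V\times V\to\Re_+$, and let $c(A,B)$ be the total weight from $A$ to $B$. Put

$$f_N(X)=c(X,V-X),\qquad \bar f_N(X)=c(V-X,X).$$

The polyhedron $Q(f_N-k)$ gives the condition on the out-degrees of new arcs in the directed edge-connectivity augmentation problem [7]. Problem 2 for $f_N-k$ is the weighted source location problem with uniform demand, which is NP-hard [11]. The network is *$\beta$-balanced* if $\bar f_N(X)\le\beta f_N(X)$ for all $X$ [6, 3]. For $\beta=1$ the function $f_N$ is symmetric, so the laminar description applies.

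In this paper, we construct $\beta$-balanced networks with $\varphi(f_N-k)=\Omega(n^{\lceil\beta\rceil})$, and we prove that this order is the largest possible for each fixed $\beta$. More precisely, if $r=\lceil\beta\rceil<n$, the maximum lies between $(n/2r)^r$ and $(\gamma n/r)^r$ for an absolute constant $\gamma$. We then show that $\varphi(p+f_N)\le n^{O(\beta\log2\beta)}$ for every intersecting posi-modular $p$. When $p$ also satisfies (1), these sums form a class that properly contains the class of [13], and Problems 1–3 remain polynomial on it for fixed $\beta$.

The closest earlier results are as follows. Ito et al. [11] and Bárász, Becker and Frank [2] showed that the relevant sets of an arbitrary directed network form a subtree hypergraph, but such a hypergraph can have exponential size. Karger [12] used tree packings to show that a connected undirected network has $O(n^{\lfloor2\alpha\rfloor})$ cuts within a factor $\alpha$ of the minimum. Henzinger and Williamson [9] saved a factor $n$ for cuts strictly below the threshold $\alpha=3/2$. These two bounds do not count facets, because a facet can come from a cut far above the minimum. We borrow Karger's method, but it has to be applied on all scales of cut values, and for integer $\beta$ it gives an exponent that is too large by one. We know of no earlier polynomial bound on $\varphi(f_N-k)$ for any $\beta>1$.

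Section 2 contains the construction and the upper bounds. Section 3 gives the algorithms, together with conditional lower bounds on their running time.

## 2 Polyhedral Structures and Problem 1

A nonempty set $X\subseteq V$ is *extreme* for $f$ if $f(Y)>f(X)$ for every nonempty $Y\subsetneq X$. Let $\mathrm{ex}(f)$ be the number of extreme sets. Every nonempty set contains an extreme set of no larger value. Since $t\ge0$, the extreme sets suffice to describe $Q(f)$, and

$$\varphi(f)\le\mathrm{ex}(f).\tag{3}$$

The next facts are known; see [10] for (i) and [2] for the network case of (ii).

**Lemma 1** (i) *If $f$ is intersecting posi-modular, its extreme sets form a laminar family, so $\mathrm{ex}(f)<2n$.*

(ii) *If $f$ is intersecting submodular, the union of two extreme sets that meet is extreme. Hence the maximal extreme subsets of any $W\subseteq V$ form a partition $\mathcal M(W)$ of $W$.*

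**Proof:** Two intersecting extreme sets would violate (2), which gives (i).

For (ii), let $X$ be extreme and let $Y$ meet $X$. Then $f(Y\cup X)\le f(Y)$, and the inequality is strict unless $X\subseteq Y$. This follows from the definition if $Y\subseteq X$, and from (1) if the two sets intersect.

Now let $X$ and $X'$ be extreme sets that meet, and let $\emptyset\ne Y\subsetneq X\cup X'$. We may assume that $Y$ meets $X$. Then $f(Y)\ge f(Y\cup X)\ge f(X\cup X')$, and equality in both places would give $X\cup X'\subseteq Y$. The last assertion follows because singletons are extreme. □

### 2.1 Networks with many facets

Let $\beta>1$, $r=\lceil\beta\rceil<n$ and $k=\beta+1$. Since $r<k$, we can choose $\eta>0$ with $1+\eta\le\beta$ and $r(1+\eta)<k$. Put $\theta=\eta/n$.

Take a center $o$ and attach $r$ paths to it, called *legs*. Leg $j$ has $m_j\ge\lfloor(n-1)/r\rfloor$ vertices besides $o$, where $\sum_jm_j=n-1$. Replace the $i$th edge of each leg, counted from $o$, by two arcs:

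- an arc toward $o$, of weight $\beta$;
- an arc away from $o$, of weight $1+\eta-i\theta$.

All weights lie in $[1,\beta]$, so the resulting network $N$ is $\beta$-balanced.

For an integer vector $x$ with $0\le x_j<m_j$, let $X_x$ consist of $o$ and the first $x_j$ vertices of each leg $j$. Then

$$f_N(X_x)=r(1+\eta)-\theta\sum_j(x_j+1)<k-\theta.$$

Define $t(o)=k-f_N(X_x)-\theta$, let $t$ be $0$ on the rest of $X_x$, and let $t$ be $k$ outside $X_x$. This nonnegative vector violates the inequality $t(Y)+f_N(Y)\ge k$ for $Y=X_x$. It satisfies the inequality for every other nonempty $Y$, as the following cases show.

- If $Y\not\subseteq X_x$, then $t(Y)\ge k$.
- If $Y\subseteq X_x-o$, take a leg that meets $Y$. Its last vertex is not in $Y$, so both an inward and an outward arc of this leg leave $Y$. Hence $f_N(Y)\ge\beta+1=k$.
- If $o\in Y\subsetneq X_x$, let $y_j$ be the length of the initial segment of leg $j$ contained in $Y$. Then $y\le x$ and $y\ne x$, so $f_N(Y)\ge f_N(X_y)\ge f_N(X_x)+\theta$.

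As $Q(f_N-k)$ is full-dimensional, each $X_x$ defines a facet. For $\beta=1$, the network without arcs has $\varphi(f_N-1)=n$. This proves the lower bound.

**Theorem 1** *Let $\beta\ge1$ and $r=\lceil\beta\rceil<n$. There are a $\beta$-balanced network $N$ on $n$ vertices and a number $k$ such that*

$$\varphi(f_N-k)\ge\lfloor(n-1)/r\rfloor^r\ge(n/2r)^r.\qquad\square$$

### 2.2 A matching upper bound

In this subsection, $r\ge2$ is an integer, $N$ is $r$-balanced, and extreme sets are those of $f_N$ unless another function is named.

An *increment* of an extreme set $X$ is a nonempty set $P\subseteq V-X$ such that $X\cup P$ is extreme. We first show that $X$ can grow in only $r$ independent directions. The proof refines the arc counting behind the Helly property in [11, 2]. Sunflowers have also been used to count cuts in [8].

**Lemma 2** *Let $X$ be extreme, and let $G_1,\dots,G_r$ be pairwise disjoint subsets of $V-X$, each containing an increment of $X$. Then the increments contained in $G_1$ have a common vertex. In particular, $X$ does not have $r+1$ pairwise disjoint increments.*

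**Proof:** Suppose not. Let $P_1,\dots,P_q$ be a minimal family of increments in $G_1$ with empty intersection, so $q\ge2$. For $i\le q$, let $Y_i$ be the intersection of all these sets except $P_{i+1}$, where the index $q+1$ is read as $1$. Then $\emptyset\ne Y_i\subseteq P_i$, and the $Y_i$ are pairwise disjoint.

Extend the list by one increment $P_i$ from each of $G_2,\dots,G_r$, and put $Y_i=P_i$ for these. Let $U=V-X$. A vertex of $G_1$ lies outside at least $1+(r-1)$ of the sets $P_i$. Any other vertex of $U$ lies outside at least $q+(r-2)$ of them. Thus

$$\sum_i c(X,U-P_i)\ge r f_N(X).\tag{4}$$

Write $h(Y)=c(Y,U-Y)$ for $Y\subseteq U$. An arc leaves at most one $Y_i$. If it does, it leaves some $P_j$, because $Y_i$ is an intersection of such sets. Hence $\sum_ih(Y_i)\le\sum_ih(P_i)$. On the other hand, the extremeness of $X\cup P_i$ gives

$$h(Y_i)+c(Y_i,X)=f_N(Y_i)>f_N(X\cup P_i)=h(P_i)+c(X,U-P_i).$$

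Summing over $i$ and using (4), we obtain $\bar f_N(X)\ge\sum_ic(Y_i,X)>rf_N(X)$. This contradicts the balance of $N$.

For the last assertion, take $G_1$ to be the union of two of the $r+1$ increments. □

By a *branching* we mean a forest $T$ on $V$ in which each component is directed toward a root. For a set $X$, let $a$ and $b$ be the numbers of arcs of $T$ leaving and entering $X$. We call $X$ *good for $T$* if it contains no component of $T$ and

$$3a+2b\le2r+3.\tag{5}$$

Define

$$R(n)=(r+3)\left[\sum_{i=1}^r2^i\binom ni+2^{r-1}n\binom n{r-1}\right].$$

A good set may cut $r+1$ arcs of $T$. Lemma 2 allows us to specify it by only $r$ choices.

**Lemma 3** *For every branching $T$, at most $R(n)$ extreme sets are good for $T$.*

**Proof:** For $W\subseteq V$, let $\partial W$ be the set of arcs of $T$ with exactly one end in $W$, each marked as leaving or entering. It determines $W$ on every component of $T$ that contains one of its arcs. Every other component lies inside $W$ or is disjoint from $W$. Thus a good extreme set $X$ is determined by $\partial X$, which is nonempty. At most $\sum_{i=1}^r2^i\binom ni$ such sets have $a+b\le r$.

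By (5), every other good extreme set $X$ has $a+b=r+1$ and $a\le1$. Call a component of $T-X$ a *gap* if it is incident to an arc of $\partial X$. Since $T$ is a branching, at most one arc leaves each gap. Since $a\le1$, at most one arc in total enters a gap. So either there are $r+1$ gaps, each incident to one arc of $\partial X$, or there are $r$ gaps, one incident to two arcs and the others to one. By Lemma 2, there is a gap $G$ of one of the following kinds.

(A) $G$ is incident to one arc of $\partial X$, and it contains no increment of $X$.

(B) $G$ is incident to two arcs of $\partial X$, and $G-s$ contains no increment of $X$ for some $s\in G$.

Fix such a choice for each $X$. In case (A), give $X$ the label $\partial(X\cup G)$, which has $r$ arcs. In case (B), give it the label $(\partial(X\cup G),s)$, which has $r-1\ge1$ arcs. There are at most $2^r\binom nr+2^{r-1}n\binom n{r-1}$ labels. It suffices to show that each is used at most $r+2$ times.

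The label and the set $X\cup G$ together determine $X$. Indeed, put $W=X\cup G$ in case (A), and $W=(X\cup G)-s$ in case (B). Then $X$ belongs to the partition $\mathcal M(W)$, and it contains the inner ends of the arcs in the label.

The label also determines the nonempty part $K$ of $X\cup G$ that lies in the components of $T$ containing its arcs. Since $X$ contains no component, there are two possibilities.

- $X\cup G=K$. This accounts for at most one set $X$.
- $X\cup G=K\cup C$, where $C$ is the component of $T$ containing $G$, and $C$ is disjoint from $K$. Then $X=K\cup I$ with $\emptyset\ne I\subseteq C$, and $C$ determines $X$.

Suppose that $r+2$ sets $K\cup I_0,\dots,K\cup I_{r+1}$ of the second type have the same label. The $I_j$ lie in distinct components. By Lemma 1(ii), the sets $I_1,\dots,I_{r+1}$ are pairwise disjoint increments of $K\cup I_0$, contrary to Lemma 2. □

We next produce a random branching. We use the following theorem of Edmonds [5] (see [16, Chapter 52]). Let $x$ be a nonnegative vector on the arcs of a digraph with root $\rho$, and suppose that $x$ has total at least $1$ on the arcs leaving each nonempty set that avoids $\rho$. Then $x$ dominates a convex combination of spanning arborescences directed toward $\rho$.

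**Lemma 4** *For each $k>0$ there is a random branching $T$ such that* (i) *each arc $e$ belongs to $T$ with probability at most $c(e)/k$, and* (ii) *each component of $T$ contains a nonempty set $D$ with $f_N(D)<k$.*

**Proof:** Choose $t\ge0$ minimizing $t(V)$ subject to $f_N(Y)+t(Y)\ge k$ for all nonempty $Y\subseteq V$. Add a root $\rho$ and arcs $(v,\rho)$ of weight $t(v)$. Edmonds' theorem, applied to the weights divided by $k$, gives a random arborescence. Deleting $\rho$ yields a branching that satisfies (i).

Let $v$ be the root of a component. Then $t(v)>0$, so by minimality $v$ belongs to a set $D$ with $f_N(D)+t(D)=k$. In particular, $f_N(D)<k$. Every arborescence has at least one arc leaving $D$, and the expected number of such arcs is at most one. Thus each arborescence of positive probability has exactly one. In the present arborescence this arc is $(v,\rho)$, so all of $D$ lies in the component of $v$. □

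Put $\varepsilon=1/(4r+6)$, and let $\mathcal E_k$ be the family of extreme sets with $k\le f_N(X)<(1+\varepsilon)k$. Take $T$ from Lemma 4, and let $X\in\mathcal E_k$. All nonempty subsets of $X$ have value at least $k$, so $X$ contains no component of $T$. Moreover,

$$\mathbb E[3a+2b]\le\frac{3f_N(X)+2\bar f_N(X)}k\le(2r+3)(1+\varepsilon)=2r+\frac72.$$

By Markov's inequality, $X$ is good with probability at least $1/(4r+8)$. Lemma 3 now gives

$$|\mathcal E_k|\le(4r+8)R(n).\tag{6}$$

It remains to add up the scales without losing a factor that depends on $n$. Let $k$ range over the integer powers of $1+\varepsilon$ for which $\mathcal E_k\ne\emptyset$. Divide $V$ into *classes*, two vertices being in the same class if no member of $\mathcal E_k$ separates them. Let $m_k$ be the number of classes. Since $V\notin\mathcal E_k$, we have $m_k\ge2$.

**Lemma 5** *We have $\sum_km_k\le8nL$, where $L=1+\log_{1+\varepsilon}(8r+8)$.*

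**Proof:** Let $d_N=f_N+\bar f_N$. This is the cut function of an undirected network, so it is posi-modular.

Fix $k$. By choosing members of $\mathcal E_k$ one at a time, each refining the current partition, we find at most $m_k-1$ members that separate all classes. Every arc between two classes crosses one of them, and each of them has $d_N(X)\le2(r+1)k$. Summing over the classes $A$, we get

$$\sum_Ad_N(A)\le4(r+1)k(m_k-1).$$

Thus at most $(m_k-1)/2$ classes have $d_N(A)>8(r+1)k$. At most one class lies in no member of $\mathcal E_k$. At least $(m_k-1)/2\ge m_k/4$ classes remain.

In each remaining class $A$, choose an extreme set $Y$ of $d_N$ with $d_N(Y)\le d_N(A)$. Since $Y$ lies in a member of $\mathcal E_k$,

$$k\le f_N(Y)\le d_N(Y)\le8(r+1)k.$$

A given set $Y$ satisfies these inequalities for at most $L$ values of $k$. By Lemma 1(i), the function $d_N$ has fewer than $2n$ extreme sets. Hence $\sum_km_k/4\le2nL$. □

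For each $k$, contract every class to a vertex. The network remains $r$-balanced, and the members of $\mathcal E_k$ remain distinct extreme sets with the same values. So (6) holds with $m_k$ in place of $n$. Since $R(m)/m$ is nondecreasing in $m$, Lemma 5 yields

$$\sum_k|\mathcal E_k|\le(4r+8)\frac{R(n)}n\sum_km_k\le8L(4r+8)R(n).$$

The extreme sets of value $0$ are pairwise disjoint by Lemma 1(ii), so there are at most $n$ of them. Finally, $L=O(r\log r)$, and $R(n)\le(r+3)(r+1)(2en/r)^r$ for $r\le n$. Therefore

$$\mathrm{ex}(f_N)=O(r^4\log r)\,(2en/r)^r.$$

The case $r=1$ is covered by Lemma 1(i). Together with (3) and Theorem 1, this proves our main result.

**Theorem 2** *There is an absolute constant $\gamma$ with the following property. If $\beta\ge1$ and $r=\lceil\beta\rceil<n$, then every $\beta$-balanced network $N$ on $n$ vertices satisfies*

$$\varphi(f_N-k)\le\mathrm{ex}(f_N)\le(\gamma n/r)^r\quad\text{for all }k.$$

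*For each fixed $\beta\ge1$, the maxima of $\varphi(f_N-k)$ and of $\mathrm{ex}(f_N)$ are both $\Theta(n^{\lceil\beta\rceil})$.* □

### 2.3 Adding a posi-modular function

For general submodular functions, balance alone gives no polynomial bound. Let $g(X)=H-|X|$ for $\emptyset\ne X\subsetneq V$, and let $g(\emptyset)=g(V)=0$. Given $\beta>1$, a large $H$ makes $g$ submodular with $g(V-X)\le\beta g(X)$ for all $X$. The inequalities of $Q(g-H+\frac12)$ are $t(X)\ge|X|-\frac12$. All $2^n-2$ of them define facets, since the vector equal to $1-1/(2|X|-1)$ on $X$ and to $n$ elsewhere violates only the one for $X$.

The situation is different if the failure of posi-modularity comes from a network. Let $f=p+f_N$, where $p$ is intersecting posi-modular and $N$ is $\beta$-balanced. For sets $X_1,\dots,X_\ell$ and disjoint $I,J\subseteq[\ell]=\{1,\dots,\ell\}$, put

$$A(I,J)=\bigcap_{i\in I}X_i-\bigcup_{j\in J}X_j.$$

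The sets $A(I,[\ell]-I)$ are the *atoms*. An atom is *mixed* if $\emptyset\ne I\ne[\ell]$.

**Lemma 6** *If $\ell\ge2$ and all $2^\ell$ atoms are nonempty, then the average of $p$ over the mixed atoms is at most its average over $X_1,\dots,X_\ell$.*

**Proof:** Let $p_{a,b}$ be the average of $p(A(I,J))$ over $|I|=a$ and $|J|=b$. For distinct $i,j\notin I\cup J$, the sets $A(I+i,J)$ and $A(I+j,J)$ intersect. So do $A(I,J+i)$ and $A(I,J+j)$. For both pairs, the two differences are $A(I+i,J+j)$ and $A(I+j,J+i)$.

Let $a\ge1$ and $a+b<\ell$. Averaging (2) over pairs of the first kind gives $p_{a,b+1}\le p_{a,b}$. If $b\ge1$, pairs of the second kind give $p_{a+1,b}\le p_{a,b}$. Hence $p_{a,\ell-a}\le p_{1,0}$ for $1\le a<\ell$. □

Let $\ell$ be the least positive integer with $2^\ell-2\ge(1+\beta)\ell$, so that $2^\ell=O(\beta\log2\beta)$. Suppose that the extreme sets of $f$ shatter a set of $2^\ell$ elements, that is, they induce all of its subsets. Index these elements by the subsets of $[\ell]$. Then we can choose extreme sets $X_1,\dots,X_\ell$ whose atoms are all nonempty. Let $\kappa$ be the average of $f_N(X_i)$.

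Choose a mixed atom $A=A(I,[\ell]-I)$ uniformly, and then choose $i\in I$ uniformly. The index $i$ is uniform on $[\ell]$, and $f(A)>f(X_i)$ always holds. By Lemma 6, $\mathbb E f_N(A)>\kappa$. However, every arc between two atoms crosses some $X_i$, so

$$\mathbb E f_N(A)\le\frac{\sum_i\bigl(f_N(X_i)+\bar f_N(X_i)\bigr)}{2^\ell-2}\le\frac{(1+\beta)\ell\kappa}{2^\ell-2}\le\kappa.$$

This is a contradiction. The Sauer–Shelah lemma [15] states that a family shattering no set of size $s$ has at most $\sum_{i<s}\binom ni$ members. We obtain the following bound, which does not require $p$ to be submodular.

**Theorem 3** *If $p$ is intersecting posi-modular and $N$ is $\beta$-balanced, then*

$$\varphi(p+f_N)\le\mathrm{ex}(p+f_N)\le n^{O(\beta\log2\beta)}.\qquad\square$$

By Theorem 1, with $p$ constant, this exponent is within a factor $O(\log2\beta)$ of the best possible.

## 3 Supports and Extreme Points

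We now turn the bounds into algorithms, and then examine how much their exponents can be reduced.

### 3.1 Problems 2 and 3

Let $f$ be intersecting submodular and given by a value oracle. Our recursion deletes an element and splits the remainder into its maximal extreme subsets. It is the usual recursion for building sets [14].

The partition $\mathcal M(W)$ can be computed in polynomial time. Find an inclusion-minimal minimizer $D$ of $f$ among the nonempty subsets of $W$. This is possible by submodular function minimization [16, Chapter 45], since $f$ is submodular on the sets containing any fixed element. The set $D$ is extreme, and a larger extreme subset of $W$ would have a smaller value. Hence $\mathcal M(W)=\{D\}\cup\mathcal M(W-D)$.

Starting from $X=V$, compute $\mathcal M(X-v)$ for every $v\in X$, and repeat for each new set obtained. Every extreme set $Y$ is reached. Indeed, if $Y\subsetneq X$, then $Y$ lies in a member of $\mathcal M(X-v)$ for any $v\in X-Y$. This lists a description of $Q(f)$.

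For Problem 2, note that a set is the support of a vector in $Q(f)$ exactly when it meets every deficient set. Let $\mu(W)$ be the least weight of a set meeting all deficient subsets of $W$. Each deficient set contains a deficient extreme set, so $\mu(W)=\sum_{Y\in\mathcal M(W)}\mu(Y)$. If $X$ has no deficient subset, then $\mu(X)=0$. Otherwise,

$$\mu(X)=\min_{v\in X}\Bigl\{w(v)+\sum_{Y\in\mathcal M(X-v)}\mu(Y)\Bigr\}.\tag{7}$$

For Problem 3, let $F(W)$ be the maximum of $-\sum_if(Y_i)$ over all families of pairwise disjoint nonempty subsets of $W$, including the empty family. By the theory of Dilworth truncation [16, Chapters 48 and 49], $F$ is supermodular on all pairs of sets and can be evaluated in polynomial time. If $B(f)\ne\emptyset$, then $F(V)=-f(V)$ and

$$B(f)=\{t\mid t(W)\ge F(W)\text{ for all }W\subseteq V,\ t(V)=F(V)\}.$$

By the greedy theorem [16, Chapter 44], the lexicographically largest vector for an ordering $v_1,\dots,v_n$ is

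$$t(v_i)=F(\{v_i,\dots,v_n\})-F(\{v_{i+1},\dots,v_n\}).\tag{8}$$

Let $\psi_W$ be the average of the corresponding vectors over the orderings of $W$, extended by zero outside $W$. The sets $Y_i$ in the definition of $F$ may be taken extreme. Hence $F(W')=\sum_{Y\in\mathcal M(W)}F(W'\cap Y)$ for all $W'\subseteq W$, which gives $\psi_W=\sum_{Y\in\mathcal M(W)}\psi_Y$. Conditioning on the first element, and writing $e_v$ for a unit vector, we obtain

$$\psi_X=\frac1{|X|}\sum_{v\in X}\Bigl[\bigl(F(X)-F(X-v)\bigr)e_v+\sum_{Y\in\mathcal M(X-v)}\psi_Y\Bigr].\tag{9}$$

We evaluate (7) and (9) on the extreme sets and on $V$, in order of size. Theorems 2 and 3 then give the next result.

**Theorem 4** *For an intersecting submodular function $f$, a description of $Q(f)$ can be listed, and Problems 2 and 3 can be solved, with $\mathrm{ex}(f)\,n^{O(1)}$ operations and oracle calls. For fixed $\beta$ and a $\beta$-balanced network $N$, this bound is*

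(i) *$n^{\lceil\beta\rceil+O(1)}$ if $f=f_N-k$, where the constant in the exponent is absolute;*

(ii) *$n^{O(\beta\log2\beta)}$ if $f=p+f_N$, where $p$ is intersecting submodular and posi-modular.* □

### 3.2 A relation to minimum weight cliques

Theorem 1 restricts only algorithms that list the facets. The following reduction applies to all algorithms.

Take a complete graph on a set $U$ of $m$ vertices, with nonnegative integer edge weights $\omega$. Write $\omega(Z)$ for the weight induced by $Z\subseteq U$. Given integers $2\le j\le m$ and $0\le\tau\le\omega(U)$, the *minimum weight $j$-clique problem* asks whether some $j$-element set $Z$ has $\omega(Z)\le\tau$.

Put $V=U+o$, $H=(j+1)(\omega(U)+1)$ and $k=jH-2\tau$. For distinct $u,v\in U$, define

$$c(u,v)=\omega(uv),\qquad c(v,o)=jH,\qquad c(o,v)=H-\sum_{u\in U-v}\omega(uv).$$

Since $jH/(j+1)\le c(o,v)\le H$, the network is $(j+1)$-balanced. Every nonempty subset of $U$ has cut value at least $jH\ge k$. For $Z\subseteq U$, we have

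$$g(Z):=k-f_N(V-Z)=(j-|Z|)H+2(\omega(Z)-\tau).$$

As $H>2\omega(U)$, the function $g$ is decreasing. It is positive exactly when $|Z|<j$, or when $|Z|=j$ and $\omega(Z)>\tau$.

In Problem 2, give weight $j+1$ to $o$ and weight $1$ to the other vertices. A support $S$ of weight at most $j$ lies in $U$. It is feasible exactly when no nonempty $Z\supseteq S$ has $g(Z)>0$. This means that $|S|=j$ and $\omega(S)\le\tau$.

In Problem 3, the polyhedron $B(f_N-k)$ contains $ke_o$. Let $Z$ be the set of predecessors of $o$ in a random ordering. Then $F(V-Z)=\max\{0,g(Z)\}$ and $F(U-Z)=0$. By (8), the mean vector has $o$-coordinate $\mathbb E\max\{0,g(Z)\}$. Since $g$ is integral, replacing $k$ by $k-1$ lowers this coordinate by

$$\Pr[g(Z)>0]=\frac{j+\sigma}{m+1},$$

where $\sigma$ is the fraction of $j$-element sets with $\omega(Z)>\tau$. Thus two mean vectors determine whether $\sigma<1$.

The ordinary clique problem is the case $\omega\in\{0,1\}$, $\tau=0$. Under the exponential time hypothesis, it has no algorithm with running time $h(j)m^{o(j)}$ for any computable function $h$ [4]. The minimum weight clique hypothesis (see [1]) asserts that, for fixed $j\ge3$ and $\delta>0$, the problem with polynomially bounded weights has no $O(m^{j-\delta})$ time algorithm. We have therefore proved the following.

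**Theorem 5** *Consider Problems 2 and 3 for $f=f_N-k$, where $N$ is $r$-balanced and $r$ is an integer.*

(i) *Under the exponential time hypothesis, neither can be solved in $h(r)n^{o(r)}$ time for any computable function $h$.*

(ii) *Under the minimum weight clique hypothesis, neither can be solved in $O(n^{r-1-\delta})$ time for any fixed $r\ge4$ and $\delta>0$.* □

## 4 Conclusion

The linear size of the laminar description is the first level of a hierarchy. For fixed $\beta$, the augmentation polyhedron of a $\beta$-balanced network has $\Theta(n^{\lceil\beta\rceil})$ facets in the worst case. A minimum weight support and the mean vector can be found in $n^{\lceil\beta\rceil+O(1)}$ time. Under the minimum weight clique hypothesis, this exponent is optimal up to an additive constant.

Two questions remain. When an arbitrary intersecting posi-modular function is added, we have only placed the exponent between $\lceil\beta\rceil$ and $O(\beta\log2\beta)$. Also, our algorithm for Problem 2 does not handle the finite degree bounds allowed in [13], and we do not know whether that version is polynomial for fixed $\beta>1$.
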